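# Strong Convergence Forces a Hidden Anchor: Schemes with Arbitrary Preassigned Real Coefficients for Split Feasibility Problems with Outer Approximations

Claude

*Autonomous unpublished manuscript*

**Keywords:** split feasibility problem; strong convergence; variational inequality; inertial method; directed operator

**Abstract.** Strongly convergent methods for the split feasibility problem usually solve a variational inequality over the solution set. We ask whether this can be avoided. We consider all schemes that combine past steps with preassigned real coefficients, without restrictions on sign, size or memory. A scheme is required to converge weakly, with vanishing steps, on one of two classes. The first consists of all consistent split feasibility problems with Mosco-convergent outer approximations and self-adaptive steps. The second consists of all fixed point problems for demiclosed directed operators, and here no evaluation may be identically repeated. For such a scheme we prove that four properties are equivalent: it converges strongly on the whole class; the column limits of its coefficient array tend to zero; its limit is, uniformly over the class, nearly the projection of a point computed in finitely many steps; and its residuals fail to be summable on a one-dimensional problem. Thus, in this setting, no choice of coefficients combines strong convergence with a linear rate on all such one-dimensional problems. Schemes that converge only with exact projections are not classified.

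## 1. Introduction

Consider a bounded linear operator $F:H_0\to H_1$ between real Hilbert spaces and nonempty closed convex sets $C\subset H_0$, $Q\subset H_1$. The split feasibility problem of Censor and Elfving [1] is
$$\text{find } u\in\Omega:=C\cap F^{-1}(Q).\tag{SFP}$$
Byrne's CQ method [2] and its self-adaptive version [3] converge weakly. Pham and Vu [4] combine a self-adaptive step with inertia, convex combinations and a viscosity term. Their aims are strong convergence and greater speed, and their route is a variational inequality over $\Omega$.

This raises three questions. Which combinations of past steps give strong convergence? Must the limit solve a variational inequality? How much can inertia improve the speed?

Earlier work mostly treats particular schemes or gives sufficient conditions. Halpern [5] found necessary conditions for his anchored iteration. Combettes and Pennanen [6] and Combettes and Glaudin [7] gave sufficient conditions for the convergence of iterations on the convex and affine hulls of an orbit; the setting of [7] is the closest to ours. Bauschke and Combettes [8] gave a nonlinear procedure that turns weak convergence into strong convergence. Strong convergence can fail for averaged iterations [9], alternating projections [10], Cesàro means [11] and FISTA [12]. Some inertial methods with correction terms are known to be Halpern's method in disguise [13].

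We study every scheme of the form
$$x^n=x^0-\sum_{j<n}h_{nj}g^j,$$
where $g^j$ is the step evaluated at $x^j$ and $(h_{nj})$ is a preassigned real array. Suppose that the iterates converge weakly to a solution and that $g^n\to0$, throughout one of the two classes in Assumption 3.1. We prove that $h_j=\lim_n h_{nj}$ exists and that the following are equivalent.

- The scheme converges strongly throughout the class.
- $h_j\to0$.
- The limit lies within $\varepsilon_K\operatorname{dist}(x^0,\Omega)$ of $P_\Omega\big(x^0-\sum_{j<K}h_jg^j\big)$, where $\varepsilon_K\to0$ does not depend on the problem.
- For some relaxation parameter, the residuals on the scalar problem $x\le0$ are not summable.

No positivity, Lyapunov function or anchor is assumed.

The result has two limitations. First, convergence is required with outer approximations of $C$ and $Q$, or for all demiclosed directed operators. Methods that rely on a fixed smooth objective, such as the accelerated anchored method of [14], are not classified. Second, the step size inside $g^j$ may be self-adaptive, but the array may not depend on the iterates. In particular, the clipped inertial rule of [4] is not covered.

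## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_D$ for the metric projection onto a nonempty closed convex set $D$, and $\{b_i\}_{i\ge0}$ for the standard basis of $\ell^2$.

Closed convex sets $D_n\supset D$ form an *outer approximation* of $D$ if $v^k\in D_{n_k}$, $n_k\to\infty$ and $v^k\rightharpoonup v$ imply $v\in D$. This is Mosco convergence from outside, and it includes the exact case $D_n=D$.

A mapping $T:H\to H$ with $\operatorname{Fix}T\ne\emptyset$ is *directed* [8], [15] if
$$\langle x-Tx,Tx-u\rangle\ge0\qquad(x\in H,\ u\in\operatorname{Fix}T).$$
Continuity is not required. The set $\operatorname{Fix}T$ is closed and convex. We call $T$ *demiclosed* if $v^k\rightharpoonup v$ and $v^k-Tv^k\to0$ imply $Tv=v$.

**Lemma 2.1** (see [16]). *The projection $P_D$ is nonexpansive. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,v-y\rangle\le0$ for all $v\in D$.*

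**Lemma 2.2** (see [17]). *Let $t_n\ge0$ satisfy $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\beta_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\beta_n\le0$. Then $t_n\to0$.*

## 3. Main Results

Fix a real array $(h_{nj})_{n,j\ge0}$ with $h_{nj}=0$ for $j\ge n$.

**Assumption 3.1.** The problems range over one of the following two classes, fixed throughout. Each class allows all real Hilbert spaces and all relaxations $\rho\in(0,1]$.

**(P1)** The data are an instance of (SFP) with $\Omega\ne\emptyset$, outer approximations $\{C_n\}$ and $\{Q_n\}$ of $C$ and $Q$, and a number $e\ge0$. Put
$$q=(I-P_{C_n})x+F^*(I-P_{Q_n})Fx,\qquad r=\|(I-P_{C_n})x\|^2+\|(I-P_{Q_n})Fx\|^2 .$$
The self-adaptive step is $G_nx=\rho\, r\,q/(\|q\|^2+e)$, with $G_nx=0$ if $q=0$.

**(P2)** The datum is a demiclosed directed operator $T$, with $\Omega=\operatorname{Fix}T$ and $G_n=\rho(I-T)$. For this class we assume that the rows of $(h_{nj})$ are pairwise distinct, so that no evaluation is identically repeated.

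In (P1), Lemma 2.1 gives $\langle q,x-u\rangle\ge r$ for $u\in\Omega$. Hence in both classes $\|G_nx\|^2\le\rho\langle G_nx,x-u\rangle$, and so
$$\langle G_nx,\,x-G_nx-u\rangle\ge0,\qquad \|G_nx\|\le\rho\|x-u\|\qquad(u\in\Omega).\tag{1}$$

**Algorithm 1**

**Step 0.** Choose $x^0$ and put $n:=0$.

**Step 1.** Evaluate $g^n=G_nx^n$ and put $y^n=x^n-g^n$.

**Step 2.** Form $x^{n+1}=x^0-\sum_{j\le n}h_{n+1,j}\,g^j$.

**Step 3.** Increase $n$ by one and return to Step 1.

**Remark 3.1.** This is the fixed-step notation of [18]. It describes every method whose evaluation points are preassigned affine combinations of earlier $x^j$ and $y^j$. All evaluation points count as iterates. It includes Mann and Halpern iterations, multi-step inertia of either sign, and viscosity methods with the contraction $f\equiv x^0$. Over-relaxation is absorbed into the array.

A *run* is an execution of Algorithm 1 on a problem of the class. We consider two properties of the array.

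**(W)** In every run, $x^n\rightharpoonup x^*$ for some $x^*\in\Omega$, and $g^n\to0$.

**(S)** In every run, $x^n\to x^*$ for some $x^*\in\Omega$.

By (1), (S) implies (W).

A *trajectory* $X$ consists of a start $x^0$ and arbitrary steps $g^n$ in a Hilbert space, with
$$x^n=x^0-\sum_jh_{nj}g^j,\qquad y^n=x^n-g^n .$$
It can be defined recursively by prescribing either $g^n$ or $y^n$ at each time. Trajectories can be added, scaled, translated and combined in orthogonal sums. The *slack* is
$$s_n(u)=\langle g^n,y^n-u\rangle,\qquad s_n=s_n(0).$$
Slacks add under orthogonal sums. Since $\|x^n\|^2=\|y^n\|^2+\|g^n\|^2+2s_n$,
$$s_n\ge0\quad\Longrightarrow\quad \|g^n\|,\ \|y^n\|\le\|x^n\|,\qquad s_n\le\tfrac14\|x^n\|^2.\tag{2}$$

A trajectory is *admissible for* a nonempty closed convex set $\Omega$ if $s_n(u)\ge0$ for all $n$ and all $u\in\Omega$, and the sets $D_n=\overline{\operatorname{conv}}(\Omega\cup\{y^n\})$ form an outer approximation of $\Omega$.

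It is *null* if all $s_n\ge0$ and $y^n\rightharpoonup0$. A null trajectory is admissible for $\{0\}$. Under (W), every run becomes null after translation by $-x^*$.

**Lemma 3.1.** *If $X$ is admissible for $\Omega$, there is a scalar trajectory $Z$ with $|z^0|\le1$ such that $X\oplus Z$ is a run with solution set $\Omega\times\{0\}$. Thus (W) and (S) each extend to all admissible trajectories.*

*Proof.* For (P1), take $Z=0$, $C=\Omega\times\{0\}$, $C_n=D_n\times\{0\}$, $F=0$, $Q=Q_n=H_1$, $\rho=1$ and $e=0$. Then $G_n=I-P_{C_n}$, and Lemma 2.1 gives $P_{D_n}x^n=y^n$.

For (P2), let $Z$ have start $1$ and steps $\lambda_nz^n$ with $\lambda_n\in(0,1)$. Its slacks are nonnegative. Each $z^n$ is a polynomial in $\lambda_0,\dots,\lambda_{n-1}$ with constant term $1$ and linear part $-\sum_jh_{nj}\lambda_j$. These polynomials are nonzero and pairwise distinct.

Choose $\lambda_n$ transcendental over the countable field generated by the array and $\lambda_0,\dots,\lambda_{n-1}$, with $(1-\lambda_n)|z^n|\le2^{-n}$. Then the numbers $z^n$ are nonzero and distinct.

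Write $\tilde x^n,\tilde y^n$ for the points of $X\oplus Z$, and put $\tilde\Omega=\Omega\times\{0\}$. Define $T\tilde x^n=\tilde y^n$, and $T=P_{\tilde\Omega}$ elsewhere. Then $T$ is directed and $\operatorname{Fix}T=\tilde\Omega$.

Suppose $v^k\rightharpoonup v$ and $v^k-Tv^k\to0$. No $\tilde x^n$ occurs infinitely often among the $v^k$, because $\tilde x^n\neq\tilde y^n$. Along a subsequence, therefore, either $Tv^k\in\tilde\Omega$, or $Tv^k=\tilde y^{n_k}$ with $n_k\to\infty$. In both cases $v\in\tilde\Omega$, so $T$ is demiclosed. ∎

**Lemma 3.2.** *Assume (W). There is $M\ge1$ such that every trajectory with all $s_n\ge0$ satisfies $\|x^n\|\le M\|x^0\|$. Moreover, $|h_{nj}|\le M+1$.*

*Proof.* By (2) and induction, $\|x^n\|\le M_n\|x^0\|$, with $M_n$ depending only on $n$ and the array.

If no uniform constant exists, choose such trajectories $X_m$ and times $N_m$ with $\|x_m^0\|\le2^{-m}$ and $\|x_m^{N_m}\|\ge m$. Redefine $X_m$ by $y_m^n=0$ for $n\ge N_m$. The sum $\bigoplus_mX_m$ is well defined because of the bounds $M_n$. Its slacks are nonnegative, and each component of its $y^n$ is eventually zero. It is therefore admissible for $\{0\}$. It is also unbounded, contrary to Lemma 3.1.

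For the last assertion, take the scalar trajectory with start $1$, $g^j=1$, and all other steps zero. Its slacks vanish, so $|1-h_{nj}|\le M$. ∎

For a real sequence $\phi$, define
$$|\phi|_h=\sup_n\Big(|\phi_n|+\sum_j|h_{nj}\phi_j|\Big).$$
Under (W), this is finite whenever $\phi$ has finite support. Every trajectory satisfies
$$\|g^j\|\le\phi_j\ \text{ for all }j\quad\Longrightarrow\quad\|x^n-x^0\|,\ \|y^n-x^0\|\le|\phi|_h.\tag{3}$$

Let $\phi\ge0$ and $|\phi|_h\le c^2$, where $c>0$. The *reservoir* for $\phi$ is the scalar trajectory with start $2c$ and steps $\phi_n/c$. By (3) it has $y^n\ge c$, so its slack is at least $\phi_n$. If $\phi$ has finite support, we set $y^n=0$ after the last index of the support. The reservoir is then null and still has slack at least $\phi_n$.

**Lemma 3.3.** *Assume (W), and let $X$ be a trajectory.*

(i) *If $\phi\ge0$ and $s_n\ge-\phi_n$ for all $n$, then $\|x^n\|^2\le M^2(\|x^0\|^2+4|\phi|_h)$.*

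(ii) *If $s_n(u)\ge0$ for all $n$, then $|s(u)|_h\le2M^2\|x^0-u\|^2$.*

*Proof.* For (i), apply Lemma 3.2 to the orthogonal sum of $X$ and a reservoir for $\phi$.

For (ii), translate so that $u=0$, and put $m=M\|x^0\|$. Fix $N$ and let $B=|s\,1_{[0,N)}|_h$. We may assume $B>0$. For a fixed $n$, let $Y$ be the scalar trajectory with start $0$, steps $\operatorname{sgn}(h_{nj})s_j/\sqrt B$ for $j<N$, and zero steps afterwards.

By (3), the slack of $Y$ at time $j$ is at least $-s_j$. Lemma 3.2, applied to $X\oplus Y$, gives $\sum_{j<N}|h_{nj}|s_j\le m\sqrt B$. Together with (2), this yields $B\le m\sqrt B+m^2/4$, whence $B\le2m^2$. Let $N\to\infty$. ∎

**Lemma 3.4.** *Assume (W). Then $h_j=\lim_nh_{nj}$ exists for every $j$. For a run, put*
$$a^K=x^0-\sum_{j<K}h_jg^j.\tag{4}$$
*If $\phi\ne0$ has finite support in $[K,\infty)$ and $|\phi|_h\le1$, then some run satisfies*
$$\operatorname{dist}(x^0,\Omega)\le3,\qquad\|x^*-P_\Omega a^K\|=\Big|\sum_jh_j\phi_j\Big|.$$

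*Proof.* Let $Y$ be the scalar trajectory with start $0$ and steps $\phi_n$. Its points lie in $[-1,1]$, and its slack at each $u\in[-1,1]$ is at least $-2|\phi_n|$. Let $R$ be the reservoir for the sequence $2|\phi_n|$, with $c=\sqrt2$.

The points $y^n$ of $Y\oplus R$ eventually lie in $[-1,1]\times\{0\}$, so $Y\oplus R$ is admissible for this segment. Lemma 3.1 gives a run with $\operatorname{dist}(x^0,\Omega)^2\le8+1$.

Its first coordinate $-\sum_jh_{nj}\phi_j$ converges. Taking $\phi$ supported at one index proves that $h_j$ exists. The first coordinate of $a^K$ is zero, so $P_\Omega a^K=0$, and the formula follows. ∎

The lasting influence of late steps is measured by
$$\kappa_K=\sup\Big\{\sum_{j\ge K}|h_j\phi_j|:\ |\phi|_h\le1\Big\}.$$
This sequence is nonincreasing, and $\kappa_0\le1$ by Fatou's lemma. The supremum may be restricted to $\phi$ with finite support in $[K,\infty)$. Testing a single index gives
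$$|h_j|\le(M+1)\kappa_j.\tag{5}$$

The next proof uses slow rotation through successive coordinate planes, an idea that underlies the counterexamples in [9], [10].

**Lemma 3.5.** *Assume (W). If $\kappa_K\not\to0$, there is a null trajectory with $\liminf\|x^n\|>0$.*

*Proof.* Choose $c>0$ with $\kappa_K>2c$ for all $K$. Restrict a nearly optimal sequence to the indices where $h_j$ has one sign, and scale it down. We obtain $L\in\{c,-c\}$ such that, beyond any given time, there is a finitely supported $\phi\ge0$ with
$$|\phi|_h\le1,\qquad\sum_jh_j\phi_j=L.\tag{6}$$

We first construct $p_m$ and $v_m\ne0$ in $\ell^2$ such that
$$p_{m+1}=p_m-Lv_m,\quad\langle v_m,p_m\rangle\ge2\|v_m\|^2,\quad v_m\to0,\quad p_m\rightharpoonup0,\quad\inf_m\|p_m\|>0.\tag{7}$$
Identify $\operatorname{span}(b_i,b_{i+1})$ with $\mathbb C$, so that $b_i=1$ and $b_{i+1}=\mathrm i$. For $0<t\le1/4$, put $v=(4t^2-\mathrm i\operatorname{sgn}(L)\,t)p$. Then
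$$\langle v,p\rangle=4t^2|p|^2\ge2|v|^2,\qquad p-Lv=w(t)p,\quad w(t)=1-4Lt^2+\mathrm i|L|t .$$
As $t\to0$, we have $\arg w(t)\sim|L|t$ and $\log|w(t)|=O(t^2)$.

For large $N$, choose $t=O(1/N)$ with $\arg w(t)=\pi/(2N)$. Then $N$ steps carry a positive multiple of $b_i$ to a positive multiple of $b_{i+1}$. Throughout these steps the norm changes by a factor $\exp(O(1/N))$. Start at $p_0=b_0$ and use $N=2^iN_0$ in the $i$th plane, with $N_0$ large. This gives (7).

Next choose times $0=K_0<K_1<\cdots$ and sequences $\phi^m$ satisfying (6), supported in $[K_m,K_{m+1})$, such that
$$\Big\|p_0-\sum_{l<m}\Big(\sum_jh_{nj}\phi^l_j\Big)v_l-p_m\Big\|\le\|v_m\|\qquad(n\ge K_m).$$
This is possible inductively, because the left side tends to zero as $n\to\infty$.

Take the trajectory with start $p_0$ and steps $g^n=\phi^m_nv_m$ for $K_m\le n<K_{m+1}$. For these $n$, both $x^n$ and $y^n$ lie within $2\|v_m\|$ of $p_m$. Consequently
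$$s_n\ge\phi^m_n\big(\langle v_m,p_m\rangle-2\|v_m\|^2\big)\ge0 .$$
The remaining assertions follow from (7). ∎

**Lemma 3.6.** *Assume (W). If $h_k\to0$ along an infinite set $J$, then every null trajectory satisfies $\|x^k\|\to0$ along $J$.*

*Proof.* Suppose that a null trajectory $X$ violates the conclusion. Shrinking $J$, assume $\|x^k\|\ge c>0$ on $J$. We will construct a null trajectory whose steps do not tend to zero.

*Step 1: making the directions weakly null.* Let $\{\xi_i\}$ be an orthonormal basis of the closed span of the $y^n$. Put
$$\tau_n^2=2^{-n}+\sup_{k\ge n}\sum_i2^{-i}|\langle y^k,\xi_i\rangle|,\qquad t_m^2=\tau_m^2-\tau_{m+1}^2 .$$
Then $\tau_n\downarrow0$. Consider the trajectory in $\ell^2$ with start $\sum_mt_mb_m$ and $n$th $y$-point $\sum_{m\ge n}t_mb_m$. In each coordinate, either its step or its $y$-point is zero. Its slacks therefore vanish, and its $n$th $y$-point has norm $\tau_n$.

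Replace $X$ by its orthogonal sum with this trajectory. Since $|\langle y^n,\xi_i\rangle|\le2^i\tau_n^2$, we now have
$$y^n\ne0,\qquad \hat y^n:=y^n/\|y^n\|\rightharpoonup0 .$$
The new $X$ is still null, and $\|x^k\|\ge c$ on $J$.

*Step 2: a linear rule generating $X$.* Define
$$A_nx=c_n\langle x,\hat y^n\rangle\hat y^n,\qquad c_n=\|y^n\|^2/\langle x^n,y^n\rangle .$$
Since $s_n\ge0$, we have $c_n\in(0,1]$. Thus $A_nx^n=y^n$, $\|A_n\|\le1$, and $\langle x-A_nx,A_nx\rangle\ge0$ for every $x$.

Let $Z_k$ be the trajectory with start $0$, $x$-points $z_k^n$, and $y$-points
$$A_nz_k^n+1_{\{n=k\}}\hat y^k .$$
Then $z_k^n=0$ for $n\le k$. Its slack is $-1$ at time $k$ and nonnegative at all other times.

*Step 3: most of the $Z_k$ leave little trace.* Since $h_k\to0$ along $J$, we may shrink $J$ to $\{j_1<j_2<\cdots\}$ with $|h_{n,j_l}|\le2^{-l}$ for all $n\ge j_{l+1}$. Then $|1_J|_h\le M+3$. Lemma 3.3(i), applied to $\bigoplus_{k\in J}Z_k$, gives
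$$\sum_{k\in J}\|z_k^n\|^2\le4M^2(M+3)\qquad\text{for all }n.$$

By diagonal selection, there is an infinite $J'\subset J$ such that $\ell_k=\lim_{n\in J'}\|z_k^n\|$ exists for each $k\in J$. Fatou's lemma gives $\sum_k\ell_k^2<\infty$, so $\ell_k\to0$.

Put $\varepsilon=c/(2M\|x^0\|)$, noting that $x^0\ne0$ by Lemma 3.2. Choose $k_1<k_2<\cdots$ in $J'$ inductively so that $\ell_{k_m}<\varepsilon2^{-m}$ and
$$\|z_{k_l}^{k_m}\|\le\varepsilon2^{-l}\qquad(l<m).\tag{8}$$

*Step 4: the contradiction.* Let $\bar X$ start at $x^0$, with $\bar y^n=0$ at the times $k_m$ and $\bar y^n=A_n\bar x^n$ at all other times. Its slacks are nonnegative, so $\|\bar x^n\|\le M\|x^0\|$. Each $\bar y^n$ is a uniformly bounded multiple of $\hat y^n$. Hence $\bar X$ is null.

Write $A_{k_l}\bar x^{k_l}=\beta_l\hat y^{k_l}$, where $|\beta_l|\le M\|x^0\|$. Then
$$\bar X=X-\sum_l\beta_lZ_{k_l}.$$
Indeed, the sum is finite at each time, and both sides start at $x^0$ and obey the rule $y^n=A_nx^n-\sum_l\beta_l1_{\{n=k_l\}}\hat y^{k_l}$. By (8),
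$$\|\bar g^{k_m}\|=\|\bar x^{k_m}\|\ge c-\varepsilon M\|x^0\|=c/2 .$$
But Lemma 3.1 and (W) give $\bar g^n\to0$, a contradiction. ∎

**Lemma 3.7.** *Assume (S). For every run, every $u\in\Omega$ and every $K$,*
$$\langle a^K-x^*,u-x^*\rangle\le2M^2\kappa_K\big(\|x^0-x^*\|^2+\|x^0-u\|^2\big).\tag{9}$$

*Proof.* Translate the run $X$ so that $x^*=0$. Put
$$\psi_j=\langle g^j,u\rangle=s_j-s_j(u)\le s_j .$$
Then $\psi_j\to0$, and Lemma 3.3(ii) gives $|\psi|_h\le2M^2(\|x^0\|^2+\|x^0-u\|^2)$. Since $\langle x^n,u\rangle\to0$,
$$\sigma_n(K):=\sum_{j\ge K}h_{nj}\psi_j\longrightarrow\delta_K:=\langle a^K,u\rangle\qquad(n\to\infty).$$
The series $\sum h_j\psi_j$ converges absolutely. Thus $\delta=\lim_K\delta_K$ exists, and $|\delta_K-\delta|\le\kappa_K|\psi|_h$. It suffices to prove $\delta\le0$.

Suppose $\delta>0$. Choose $K_1<K_2<\cdots$ inductively so that
$$|\delta_{K_l}-\delta|<2^{-l},\qquad|\sigma_n(K_l)-\delta|\le2^{-l}\quad(n\ge K_{l+1}).$$
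Take unit vectors $v_m\in\ell^2$, $m\ge1$, with $v_m\rightharpoonup0$ and $v_m-v_{m-1}\to0$. For example, move from $b_i$ to $b_{i+1}$ along the unit circle in $i+1$ equal steps. Put $v_0=0$ and
$$w^0=\sum_{l\ge1}(\delta_{K_l}-\delta)(v_l-v_{l-1}).$$

Let $Y$ have start $w^0$, zero steps before $K_1$, and steps $\psi_nv_m$ for $K_m\le n<K_{m+1}$. For these $n$, its $x$-point $w^n$ satisfies
$$w^n+\delta v_m=w^0-\sum_{l\le m}(\sigma_n(K_l)-\delta)(v_l-v_{l-1}).$$
The term $l=m$ tends to zero because $|\sigma_n(K_m)|\le|\psi|_h$. The sum of the other terms tends to $w^0$ by dominated convergence. Hence
$$w^n+\delta v_m\to0.\tag{10}$$

The slack of $Y$ is $-\mu_n\psi_n$, where $\mu_n=\psi_n-\langle v_m,w^n\rangle\to\delta$. For large $n$ we have $0\le\mu_n\le2\delta$, so this slack is at least $-2\delta s_n$.

Therefore $Y\oplus\sqrt{2\delta}\,X$ has only finitely many negative slacks. Adjoining a reservoir for them gives a null trajectory. By (10), this trajectory does not converge strongly, contrary to Lemma 3.1. ∎

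**Theorem 3.1.** *Let Assumption 3.1 and (W) hold. Then the following statements are equivalent.*

(a) *Every run converges strongly; that is, (S) holds.*

(b) $\liminf_j|h_j|=0$.

(c) $\lim_jh_j=0$.

(d) $\lim_K\kappa_K=0$.

(e) *There are numbers $\varepsilon_K\to0$, independent of the run, such that every run satisfies*
$$\|x^*-P_\Omega a^K\|\le\varepsilon_K\operatorname{dist}(x^0,\Omega)\qquad\text{for all }K.$$

*In (e) one may take $\varepsilon_K=2M(M+1)\sqrt{\kappa_K}$. In particular, if all $h_j=0$, every run converges strongly to $P_\Omega x^0$.*

*Proof.* If (d) fails, Lemma 3.5 gives a null trajectory with $\liminf\|x^n\|>0$. This excludes (a) by Lemma 3.1 and excludes (b) by Lemma 3.6. Thus each of (a) and (b) implies (d).

By (5), (d) implies (c), and (c) clearly implies (b). If (c) holds, apply Lemma 3.6 with $J=\mathbb N$ to a run translated by $-x^*$. This gives (a). Hence (a)–(d) are equivalent.

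If (e) holds, Lemma 3.4 gives $\kappa_K\le3\varepsilon_K$, which proves (d).

Finally, assume (a) and (d). Put $u_0=P_\Omega x^0$, $D=\|x^0-u_0\|$ and $u=P_\Omega a^K$. Lemma 3.2 gives $\|x^*-u_0\|\le MD$. Replacing all steps from time $K$ onward by zero keeps the slacks at $u_0$ nonnegative and gives a trajectory converging to $a^K$. Therefore
$$\|u-u_0\|\le\|a^K-u_0\|\le MD .$$
Both $x^*$ and $u$ thus lie within $(M+1)D$ of $x^0$. Lemma 2.1 and (9) now give
$$\|u-x^*\|^2\le\langle a^K-x^*,u-x^*\rangle\le4M^2(M+1)^2\kappa_KD^2 .$$
This is (e). If all $h_j=0$, then $\kappa_0=0$ and $a^0=x^0$, which gives the last assertion. ∎

Since (S) implies (W), strong convergence alone forces (e). The point $a^K$ is the hidden anchor. A number of steps fixed in advance determines, to any prescribed relative accuracy, which projection problem the scheme will solve.

**Theorem 3.2.** *Let Assumption 3.1 and (W) hold.*

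(i) *Suppose (S) holds. Fix $x^0$ and all problem data except $\rho$. Then $x^*\to P_\Omega x^0$ as $\rho\to0$. In particular, if the limit depends only on $\Omega$ and $x^0$, it equals $P_\Omega x^0$.*

(ii) *In the setting of (i), if $\Omega$ has nonempty interior and $x^0\notin\Omega$, then for all sufficiently small $\rho$,*
$$\sum_n\|g^n\|=\sum_n\operatorname{dist}(x^n,\Omega)=\infty .$$

(iii) *If (S) fails, then $\sum_n\|g^n\|<\infty$ in every run for which $\Omega$ has nonempty interior.*

*Consequently, (S) holds if and only if, for some $\rho\in(0,1]$, the scalar run with $x^0=1$ and $G_nx=\rho\max\{x,0\}$ satisfies $\sum_n\max\{x^n,0\}=\infty$.*

*Proof.* Put $D=\operatorname{dist}(x^0,\Omega)$. By (1) and Lemma 3.2, $\|g^j\|\le\rho MD$. Hence
$$\|a^K-x^0\|\le KM(M+1)\rho D.\tag{11}$$
Under (S), Theorem 3.1 gives
$$\|x^*-P_\Omega x^0\|\le\big(\varepsilon_K+KM(M+1)\rho\big)D .$$
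Letting $\rho\to0$ and then $K\to\infty$ proves (i).

Now let $\Omega$ contain the closed ball with center $u$ and radius $R>0$. If $g^n\ne0$, nonnegativity of the slack at $u+Rg^n/\|g^n\|$ gives $R\|g^n\|\le s_n(u)$. By Lemma 3.3(ii),
$$\sum_{j\ge K}|h_j|\,\|g^j\|\le\kappa_KB,\qquad B=2M^2\|x^0-u\|^2/R.\tag{12}$$
The constant $B$ does not depend on $\rho$. If (S) fails, then $\liminf|h_j|>0$ by Theorem 3.1, and (12) proves (iii).

Suppose (S) holds, $D>0$ and $\sum\|g^j\|<\infty$. The array is bounded, so dominated convergence gives $x^*=x^0-\sum_jh_jg^j$. By (11) and (12),
$$D\le\|x^0-x^*\|\le KM(M+1)\rho D+\kappa_KB .$$
Choose $K\ge1$ with $\kappa_KB<D/2$. The inequality is then impossible for $\rho\le1/(2KM(M+1))$. Since $\|g^n\|\le\operatorname{dist}(x^n,\Omega)$, this proves (ii).

The final assertion follows by taking $\Omega=(-\infty,0]$. This problem belongs to both classes. ∎

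**Example 3.1** (multi-step inertia alone). Fix $p\ge1$ and consider
$$x^{n+1}=y^n+\sum_{i=1}^p\theta_{n,i}\,(y^{n+1-i}-y^{n-i}),\qquad y^j:=x^0\ \text{ for }j<0 .$$
Under Assumption 3.1, no choice of preassigned real numbers $\theta_{n,i}$ gives (S).

Suppose (S) holds. Take the scalar trajectory with start $1$, $y^n=1$ for $n<K$, and $y^n=0$ for $n\ge K$. Its slacks vanish, $x^n=0$ for $n>K+p$, and its steps vanish outside $[K,K+p]$. Hence
$$1=\sum_{j=K}^{K+p}h_jg^j\le M\sum_{j=K}^{K+p}|h_j|$$
for every $K$. This contradicts Theorem 3.1(c).

**Example 3.2** (sharpness). Use $x^{n+1}=y^n$ for $n<K$, and put $a=x^0-\sum_{j<K}c_jg^j$ with arbitrary real $c_j$. Continue with Halpern's iteration
$$x^{n+1}=\alpha_na+(1-\alpha_n)y^n,\qquad\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty .$$
Then $h_j=c_j$ for $j<K$, and $h_j=0$ otherwise. For completeness we verify (S) by a standard argument; compare [19].

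In both classes, $x^{n_k}\rightharpoonup x$ and $g^{n_k}\to0$ imply $x\in\Omega$. For (P2) this is demiclosedness. For (P1), the vectors $q$ are bounded, and for $u\in\Omega$ we have $(\|q\|^2+e)\langle g^n,x^n-u\rangle\ge\rho r^2$. So $r\to0$ along the subsequence, and the outer approximation property applies.

The iterates are bounded, because $\|y^n-u\|\le\|x^n-u\|$ for $u\in\Omega$. With $u=P_\Omega a$ and $n\ge K$, (1) gives
$$\|x^{n+1}-u\|^2\le(1-\alpha_n)\|x^n-u\|^2+\alpha_n\beta_n,\qquad
\beta_n=2\langle a-u,x^{n+1}-u\rangle-\frac{1-\alpha_n}{\alpha_n}\|g^n\|^2 .$$
If $\beta_n\ge\varepsilon>0$ along a subsequence, then $g^n\to0$ and $x^{n+1}-x^n\to0$ along it. A weak cluster point $x\in\Omega$ then satisfies $\langle a-u,x-u\rangle>0$, contrary to Lemma 2.1. Lemma 2.2 therefore gives $x^n\to P_\Omega a$. Thus every finitely supported real sequence $(h_j)$ occurs for a strongly convergent scheme.

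Suppose in addition that $\alpha_{n+1}/\alpha_n\to1$ and that $\|g^n\|\ge\nu\operatorname{dist}(x^n,\Omega)$ for some $\nu\in(0,1]$. Then, for $n\ge K$,
$$\operatorname{dist}(x^{n+1},\Omega)\le\sqrt{1-\nu^2}\,\operatorname{dist}(x^n,\Omega)+\alpha_n\operatorname{dist}(a,\Omega),$$
so $\operatorname{dist}(x^n,\Omega)=O(\alpha_n)$. Every nonsummable rate with this regularity is attained without inertia, and Theorem 3.2(ii) is sharp in this sense.

## 4. Conclusion

On the classes (P1) and (P2), schemes with preassigned real coefficients and property (W) are of exactly two kinds.

If $\liminf|h_j|>0$, strong convergence fails on some problem, while the steps are summable whenever the solution set has interior points.

Otherwise every run converges strongly, and its limit is uniformly approximated by the projection of a hidden anchor (Theorem 3.1). The residuals are then not summable even on a half-line with small relaxation (Theorem 3.2). In this setting the variational inequality is forced by strong convergence, and inertia cannot remove its cost in speed.

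We have not determined whether strong convergence forces a hidden anchor when it is required only with exact projections onto fixed sets $C$ and $Q$.
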